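# A Dual Data Augmentation Scheme for the Multivariate t Model

Claude

*Autonomous unpublished manuscript*

*Marginal augmentation* accelerates a data augmentation algorithm by averaging over a working parameter that acts on the missing data. For the multivariate t model, van Dyk and Meng found the algorithm that is optimal for a common rescaling of the latent weights. We construct a different scheme that can be faster by a factor of the order of the dimension. Consider $n$ observations in $d$ dimensions, with known degrees of freedom $\nu\ge1$, the usual diffuse prior, a proper posterior, and $k=n-d-1\ge1$. For every such dataset, the optimal algorithm has relaxation time at least $(\nu+d-1)/(\nu+dk/n)$. The new scheme, obtained from *Gale duality*, updates the weights through a $k\times k$ Wishart matrix instead of through the model parameters. Its relaxation time is at most 2 for every dataset with $k\le\nu-2$. For data drawn from the model with $\nu$ fixed, its relaxation time is bounded in probability when $k\ne\nu$ is fixed, and is asymptotic to $n/d$ when $\min(d,k)/\log^3n\to\infty$. In the latter regime, a sampler that uses both schemes has geometric rate $dk/n^2+o_P(1)$, which is asymptotically at most $1/4$ whatever the ratio of dimension to sample size.

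**Key Words:** Auxiliary variables; Gale duality; Haar measure; Marginal augmentation; Markov chain Monte Carlo; Rate of convergence; Spectral gap; Variance-gamma distribution.

## 1. WORKING PARAMETERS AND THE MULTIVARIATE t MODEL

Let $Y_1,\ldots,Y_n$ be independent observations from a $d$-variate t distribution with known degrees of freedom $\nu\ge1$. The task is to simulate the posterior of $\theta=(\mu,\Sigma)$ under the prior $(\det\Sigma)^{-(d+1)/2}$. The customary missing data are the weights $q=(q_1,\ldots,q_n)$ in

$$Y_i\mid q_i,\theta\sim \mathrm N_d(\mu,\Sigma/q_i),\qquad q_i\sim\chi^2_\nu/\nu. \tag{1.1}$$

A data augmentation (DA) algorithm for a pair $(\xi,\zeta)$ draws each member in turn given the other. Its geometric rate $\lambda(\xi,\zeta)$ is the squared maximal correlation of the pair (Liu, Wong, and Kong 1994), and its *relaxation time* is

$$\tau(\xi,\zeta)=\frac1{1-\lambda(\xi,\zeta)}=\sup_h\frac{\operatorname{var}h(\xi)}{\mathrm E\operatorname{var}\{h(\xi)\mid\zeta\}}. \tag{1.2}$$

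This quantity is symmetric in its arguments, and it cannot increase when either argument is replaced by a function of it.

Van Dyk and Meng (2001, Section 6) multiplied the weights by a working parameter and gave it the Haar prior, following the marginal augmentation approach of Meng and van Dyk (1999) and Liu and Wu (1999). No proper working prior does better (Liu and Wu 1999; Hobert and Marchev 2008), so we keep the name *optimal algorithm*. As van Dyk and Meng pointed out, this theory does not compare different augmentation schemes. Later work established geometric ergodicity or the trace-class property, under various conditions, for samplers built on (1.1); see Marchev and Hobert (2004), Roy and Hobert (2010), Hobert, Jung, Khare, and Qin (2018), and Hamura (2024, 2026).

This article shows how much can be gained by changing the scheme. The data satisfy $k=n-d-1$ independent affine relations, whose coefficients form $n$ points in $R^k$, the Gale (1956) dual of the data. The normalized weights turn out to have the same posterior as in a $k$-variate variance-gamma model for these points. A high-dimensional problem can therefore be exchanged for a low-dimensional one. The closest earlier result is Roy and Hobert's (2010) observation that the weights are a posteriori independent when $k=0$. The determinant identity behind the duality is classical, but we know of no earlier sampler based on it for $k\ge1$.

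Section 2 derives a lower bound for algorithms that rescale the weights, which serves as our benchmark. Section 3 constructs the dual scheme and states the main comparisons. Section 4 bounds relaxation times by Fisher information, and Section 5 discusses limitations. The proofs for random data are in the Appendix.

## 2. THE POSTERIOR OF THE WEIGHTS AND A LIMIT ON RESCALING

Let $X$ be the $n\times(d+1)$ matrix with rows $(1,Y_i^\top)$. We assume throughout that $X$ has rank $d+1$, that $k\ge1$, and that the posterior is proper. For $x\in R^n$, write $D_x=\operatorname{diag}(x)$, $x_+=\sum_ix_i$, and $|x|$ for the Euclidean norm. Let $\mathcal E=\{x:x_+=0\}$, and put

$$N=\frac{n-1}2,\quad a=\frac{\nu+d}2,\quad b=\frac{k-\nu}2,\quad c=\frac{n\nu-k}2,\quad m=\frac{dk}n .$$

Then $a+b=N$, $c+N(d+1)=na$, and $c>0$.

Integrating out $\theta$ gives

$$p(q\mid Y)\propto q_+^{k/2}e^{-\nu q_+/2}\det(X^\top D_qX)^{-N}\prod_iq_i^{a-1}. \tag{2.1}$$

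By homogeneity, $q_+\sim\chi^2_{n\nu}/\nu$ is independent of the normalized weights $w=q/q_+$. The optimal algorithm draws $q$ given $\theta$, redraws $q_+$, and then draws $\theta$ given $q$. It is thus the DA algorithm for $(\theta,w)$. We denote its rate and relaxation time by $\lambda_{\rm opt}$ and $\tau_{\rm opt}$.

Write $w_i=e^{u_i}/\sum_je^{u_j}$ with $u\in\mathcal E$. The posterior density of $u$ is proportional to $e^{-V}$, where

$$V(u)=c\log\sum_ie^{u_i}+N\log\det(X^\top D_{e^u}X)-au_+ .$$

As a function on $R^n$, $V$ is unchanged by adding a constant to all coordinates. Let $P=P(u)$ be the orthogonal projection onto the column space of $D_w^{1/2}X$, and let $R=I-P$. Differentiation yields

$$\partial_iV=cw_i+NP_{ii}-a=cw_i-NR_{ii}+b \tag{2.2}$$

and the Hessian form

$$\begin{aligned}H_u(x)&=c\Big\{\sum_iw_ix_i^2-(w^\top x)^2\Big\}+N\Big\{\sum_iP_{ii}x_i^2-\sum_{i,j}P_{ij}^2x_ix_j\Big\}\\&=\sum_{i<j}(cw_iw_j+NP_{ij}^2)(x_i-x_j)^2.\end{aligned} \tag{2.3}$$

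Both lines remain true with $R$ in place of $P$. We also write $H_u$ for the Hessian matrix. It is a weighted graph Laplacian, so $V$ is convex.

Now let $\mathcal S$ be an $r$-dimensional subspace of $R^n$ that contains the constant vectors, with $r<n$. It may depend on the data. By a *rescaling algorithm along* $\mathcal S$ we mean either of the following.

1. The DA algorithm with missing data $(q_ie^{\ell_i})_{i\le n}$, where $\ell\in\mathcal S$ is a function of $\theta$ and a working parameter. The working parameter is either fixed or integrated against a proper working prior, which may depend on $\theta$.
2. The algorithm given by Haar measure on $\mathcal S$. This is the DA algorithm for $\theta$ and the projection of $\log q$ onto $\mathcal S^\perp$.

**Result 1.** *For every dataset, every rescaling algorithm along $\mathcal S$ has relaxation time at least*

$$\frac{n-r}{n-1}\cdot\frac{\nu+d-1}{\nu+m}.$$

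*In particular, $\tau_{\rm opt}\ge(\nu+d-1)/(\nu+m)$.*

**Proof:** Since $\sum w_i^2\ge1/n$ and $\sum P_{ii}^2\ge(d+1)^2/n$,

$$\operatorname{tr}H_u\le c(1-1/n)+N(d+1)k/n=N(\nu+m).$$

Hence some unit vector $x\in\mathcal S^\perp$ has $\mathrm EH_u(x)\le N(\nu+m)/(n-r)$. The density of $u$ has exponential tails, and the first two derivatives of $V$ are bounded. Integration by parts therefore gives $\operatorname{cov}(x^\top u,x^\top\nabla V)=1$ and $\operatorname{var}(x^\top\nabla V)=\mathrm EH_u(x)$. By the Cauchy–Schwarz inequality,

$$\operatorname{var}(x^\top u)\ge\frac{n-r}{N(\nu+m)}. \tag{2.4}$$

The variable $x^\top u=x^\top\log q$ is a function of the missing data of any rescaling algorithm along $\mathcal S$. Given $\theta$, the $q_i$ are independent gamma variables of shape $a$, so

$$\operatorname{var}(x^\top u\mid\theta)=\sum_{j\ge0}(a+j)^{-2}\le\frac1{a-1/2}.$$

The result follows from (1.2). □

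The argument compares the size of a DA step with the width of the posterior, as Johndrow, Smith, Pillai, and Dunson (2019) did for categorical data. It shows that when $\nu+k$ is small relative to $d$, even rescaling along $n/2$ directions leaves the algorithm slow.

## 3. DUAL AUGMENTATION

### 3.1 THE SCHEME AND TWO ALGORITHMS

Let $Z$ be an $n\times k$ matrix with $Z^\top X=0$ and $Z^\top Z=I$, and denote its rows by $z_i^\top$. Then $R$ projects onto the column space of $D_w^{-1/2}Z$. For every positive vector $s$,

$$\det(X^\top D_sX)=\det(X^\top X)\,\det(Z^\top D_s^{-1}Z)\prod_is_i . \tag{3.1}$$

To see this, take the columns of $X$ orthonormal and apply Jacobi's identity for complementary minors to $(X,Z)^\top D_s(X,Z)$ and its inverse.

For $s\in(0,\infty)^n$ and a positive definite $k\times k$ matrix $B$, define

$$p(s,B)\propto(\det B)^{(d-1)/2}\prod_is_i^{-b-1}\exp\Big\{-\frac12\Big(s_i+\frac{z_i^\top Bz_i}{s_i}\Big)\Big\}. \tag{3.2}$$

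This is the augmented posterior for the variance-gamma model

$$z_i\mid s_i,B\sim\mathrm N_k(0,s_iB^{-1}),\qquad s_i\sim\chi^2_\nu,$$

with prior $(\det B)^{-(k+2)/2}$. Compared with (1.1), the dimension is $k$ instead of $d$, and the weights multiply the variance instead of dividing it.

Integrating out $B$ and using (3.1), we obtain

$$\begin{aligned}p(s)&\propto e^{-s_+/2}\det(Z^\top D_s^{-1}Z)^{-N}\prod_is_i^{-b-1}\\&\propto e^{-s_+/2}\det(X^\top D_sX)^{-N}\prod_is_i^{a-1}.\end{aligned} \tag{3.3}$$

This differs from (2.1) only by a function of the total weight. Consequently (3.2) is proper, $s/s_+$ has exactly the posterior distribution of $w$, and $s_+\sim\chi^2_{2c}$ independently. We identify $w$ with $s/s_+$. The DA algorithm for $(w,B)$ is as follows.

**The Dual Algorithm**

*Step 1:* Given $w$, draw $s_+\sim\chi^2_{n\nu-k}$ and then $B\sim\operatorname{Wishart}_{n-1}\big[s_+(\sum_iz_iz_i^\top/w_i)^{-1}\big]$.

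*Step 2:* Draw $s_1,\ldots,s_n$ independently from the generalized inverse Gaussian densities proportional to $s_i^{-b-1}\exp\{-(s_i+z_i^\top Bz_i/s_i)/2\}$, and normalize them to obtain the new $w$.

Whenever a draw of $\theta$ is wanted, it is made from $p(\theta\mid w,Y)$ as in the optimal algorithm. We write $\lambda_{\rm dual}=\lambda(w,B)$ and $\tau_{\rm dual}=\tau(w,B)$. At stationarity, every square-integrable function of these draws of $\theta$ has lag-$t$ autocorrelation at most $\lambda_{\rm dual}^t$.

The two schemes can also be used together, in the manner of the sandwich and interweaving algorithms of Hobert and Marchev (2008) and Yu and Meng (2011).

**The Combined Algorithm**

*Step 1:* Draw $w$ from $p(w\mid\theta,Y)$.

*Step 2:* Update $w$ by one iteration of the Dual Algorithm.

*Step 3:* Draw $\theta$ from $p(\theta\mid w,Y)$.

This is the DA algorithm for $(\theta,B)$, where $\theta$ and $B$ are independent given $w$. Maximal correlation is submultiplicative along a Markov chain, so for every dataset

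$$\lambda_{\rm comb}\le\lambda_{\rm opt}\lambda_{\rm dual}. \tag{3.4}$$

Once $Z$ is computed, an iteration of the Dual Algorithm takes $O(nk^2)$ arithmetic operations and univariate draws. An iteration of the optimal algorithm takes $O(nd^2)$. Thus, when $k\le d$, neither new algorithm raises the order of the cost per draw of $\theta$.

### 3.2 COMPARISONS WITH THE OPTIMAL ALGORITHM

The first comparison makes no assumption on how the data arose.

**Result 2.** *For every dataset with $k<\nu$,*

$$\tau_{\rm dual}\le1+\max\Big\{1,\frac2{\nu-k}\Big\},\qquad\text{whereas}\qquad\tau_{\rm opt}\ge\frac d{2\nu}.$$

For example, if $\nu=10$, $d=1000$, and $n=1009$, then $\tau_{\rm dual}\le2$, while Result 1 gives $\tau_{\rm opt}>56$.

In the next two results, the data are drawn from (1.1) with $\nu$ fixed and any $(\mu,\Sigma)$, the dimension depends on $n$, and $n\to\infty$. The posterior is then proper with probability one (Lemma A.1).

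**Result 3.** *If $1\le k\le n^{1/3}$ and $k\ne\nu$, then $\tau_{\rm dual}/k^3$ is bounded in probability. In particular, for fixed $k\ne\nu$, $\tau_{\rm dual}$ is bounded in probability, whereas $\tau_{\rm opt}\ge d/(\nu+k)$.*

**Result 4.** *If $\min(d,k)/\log^3n\to\infty$, then*

$$\tau_{\rm dual}=\{1+o_P(1)\}\frac nd,\qquad\frac{\tau_{\rm opt}}{\tau_{\rm dual}}=\{1+o_P(1)\}\frac dk,\qquad\lambda_{\rm comb}=\frac{dk}{n^2}+o_P(1).$$

In the regime of Result 4, the Dual Algorithm overtakes the optimal algorithm at $d=n/2$. If also $d/n\to1$, then $\lambda_{\rm opt}\to1$ while $\lambda_{\rm dual}\to0$. Successive dual draws then have vanishing maximal correlation, so no DA algorithm has an asymptotically smaller relaxation time. Because $dk/n^2\le1/4$, the Combined Algorithm has relaxation time at most $4/3+o_P(1)$ throughout the regime.

## 4. BOUNDING RELAXATION TIMES BY FISHER INFORMATION

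Van Dyk and Meng used Fisher information at the posterior mode to approximate rates of convergence. For log-concave distributions, a related comparison gives rigorous bounds. It rests on the $L^2$ duality method associated with Hörmander and with Helffer and Sjöstrand (1994).

Let $u$ have density proportional to $e^{-V}$ on a Euclidean space, where for now $V$ is any smooth convex function. Its *Poincaré constant* is the least $\kappa$ such that $\operatorname{var}f\le\kappa\,\mathrm E|\nabla f|^2$ for all $f$. Call $v=\nabla\phi$ a *test field* if $\phi$ is smooth with compact support, and put

$$\|v\|^2=\mathrm E|v|^2,\qquad\|\nabla v\|^2=\mathrm E\|\nabla v\|_F^2,\qquad\mathcal A(v)=\|\nabla v\|^2+\mathrm E(v^\top\nabla^2V\,v),$$

where $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal L\phi=\nabla V^\top\nabla\phi-\operatorname{tr}\nabla^2\phi$. We use three standard facts (see Cordero-Erausquin, Fradelizi, and Maurey 2004):

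- $\mathrm E(f\mathcal L\phi)=\mathrm E(\nabla f^\top\nabla\phi)$;
- $\mathrm E(\mathcal L\phi)^2=\mathcal A(\nabla\phi)$;
- the functions $\mathcal L\phi$ are dense among the square-integrable functions with mean zero.

**Lemma 1.**

(a) *The Poincaré constant is the least $\kappa$ such that $\|v\|^2\le\kappa\mathcal A(v)$ for all test fields.*

(b) *Suppose that, given $u$, $\zeta$ follows a regular exponential family whose natural parameter is smooth in $u$. Let $F_u(\cdot)$ be its Fisher information form for $u$. If $\mathrm EF_u(v)\le K\mathcal A(v)$ for all test fields, then $\tau(\zeta,u)\le1+K$.*

**Proof:** (a) The Poincaré inequality gives $\|v\|^2=\operatorname{cov}(\phi,\mathcal L\phi)\le\{\kappa\|v\|^2\mathcal A(v)\}^{1/2}$. Conversely, if $\|v\|^2\le\kappa\mathcal A(v)$ for all test fields, then $\{\mathrm E(f\mathcal L\phi)\}^2\le\kappa\,\mathrm E|\nabla f|^2\,\mathrm E(\mathcal L\phi)^2$. Density then gives the Poincaré inequality.

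(b) Let $h(\zeta)$ be bounded and $f(u)=\mathrm E(h\mid u)$. The Cramér–Rao inequality says that $(x^\top\nabla f)^2\le F_u(x)\operatorname{var}(h\mid u)$. Therefore

$$\{\mathrm E(f\mathcal L\phi)\}^2\le\mathrm E\operatorname{var}(h\mid u)\cdot\mathrm EF_u(\nabla\phi)\le K\,\mathrm E\operatorname{var}(h\mid u)\cdot\mathrm E(\mathcal L\phi)^2 .$$

By density, $\operatorname{var}f\le K\,\mathrm E\operatorname{var}(h\mid u)$. Hence $\operatorname{var}h\le(1+K)\mathrm E\operatorname{var}(h\mid u)$, and bounded functions suffice in (1.2). □

**Lemma 2.** *Let $\kappa$ be the Poincaré constant of $y=\log s\in R^n$ under (3.3). The following hold for every dataset.*

(a) *If $b<0$, then $\tau_{\rm dual}\le1+\max(1,1/|b|)$. If $b\ge0$, then $\tau_{\rm dual}\le2+b\kappa+2\sqrt\kappa$.*

(b) *If $0<\epsilon\le1$ and $\epsilon<b$, the distribution of $y$ given $B$ has Poincaré constant at most $1/\{\epsilon(b-\epsilon)\}$.*

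(c) *If $b>1$, then $\tau_{\rm dual}\ge(k-\nu-2)/(\nu+m)$.*

**Proof:** (a) By (3.3), $y$ has density proportional to $e^{-U}$, with

$$U(y)=by_++\tfrac12\sum_ie^{y_i}+N\log\det(Z^\top D_{e^{-y}}Z).$$

As in (2.2) and (2.3), $\partial_iU=b+s_i/2-NR_{ii}$ and $\nabla^2U\succeq D_s/2$. The Fisher information of the Wishart variable $B$ is

$$F_y(x)=N\sum_{i,j}R_{ij}^2x_ix_j\le N\sum_iR_{ii}x_i^2=\sum_i(b+s_i/2-\partial_iU)x_i^2 .$$

Integration by parts gives $\mathrm E(v_i^2\,\partial_iU)=2\mathrm E(v_i\,\partial_iv_i)$. Hence

$$\mathrm EF_y(v)\le b\|v\|^2+2\|v\|\,\|\nabla v\|+\mathrm E(v^\top\nabla^2U\,v).$$

If $b<0$, the first two terms sum to at most $\|\nabla v\|^2/|b|$. If $b\ge0$, Lemma 1(a) bounds them by $(b\kappa+2\sqrt\kappa)\mathcal A(v)$. Now apply Lemma 1(b) and $\tau(B,w)\le\tau(B,y)$.

(b) Given $B$, the $y_i$ are independent, with potentials $\psi(t)=bt+(e^t+\beta_ie^{-t})/2$, where $\beta_i=z_i^\top Bz_i$. Propriety forces $\beta_i>0$ when $b>0$. Since $\psi''\ge b-\psi'$, a one-dimensional test field $g$ satisfies

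$$\mathrm E(\psi''g^2)\ge b\,\mathrm Eg^2-2\mathrm E(gg')\ge(b-\epsilon)\mathrm Eg^2-\epsilon^{-1}\mathrm E(g')^2 .$$

Lemma 1(a) gives the bound for each coordinate. The Poincaré constant of a product is the largest of those of its factors.

(c) Take the vector $x$ of (2.4) with $r=1$. Then $x^\top u=x^\top y$ has variance at least $2/(\nu+m)$. By (b), its variance given $B$ is at most $1/(b-1)$. □

Result 2 follows from Lemma 2(a) and Result 1, because $m<k<\nu$.

## 5. CAUTIONS AND FURTHER QUESTIONS

### 5.1 LIMITATIONS

Our results concern relaxation times, which govern autocorrelations and Monte Carlo variances. They do not bound the burn-in from an arbitrary starting value, and we report no simulations. Results 3 and 4 assume that the model is correct. The case $k=\nu$ is not covered. When $k$ tends to infinity no faster than $\log^3n$, we have only the $O_P(k^3)$ bound of Result 3, which we do not expect to be sharp. When $k$ is much larger than $d$, the dual step as written is expensive, and the optimal algorithm should be preferred.

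### 5.2 OPEN PROBLEMS

The construction works because the factor $q_+^{k/2}$ in (2.1) affects only the total weight, which is redrawn at each iteration. With regression covariates, this factor becomes a positive power of a determinant, and some further device is needed. Unknown $\nu$ and proper priors with $d\ge n$ also remain to be treated. Finally, it would be useful to know which other latent variable models have a dual scheme that is fast where the usual one is slow.

## APPENDIX: TECHNICAL DETAILS FOR SECTION 3

Here $C$ denotes a constant that depends only on $\nu$ and may change from line to line.

### I. DATA DRAWN FROM THE MODEL

Let $q^\star$ be the weights that generated the data, with corresponding $w^\star$, $u^\star$, $P^\star$, and $R^\star$. The distribution (2.1) depends on the data only through the column space $\mathcal X$ of $X$. We may therefore take $\mu=0$ and $\Sigma=I$. The $n\times d$ data matrix is then $Y=D_{q^\star}^{-1/2}G$, where $G$ is standard normal and independent of $q^\star$.

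It follows that $P^\star$ projects onto the span of the unit vector $\sqrt{w^\star}$ and the columns of $G$. Given $w^\star$, $R^\star$ is a uniformly distributed projection of rank $k$ within the hyperplane orthogonal to $\sqrt{w^\star}$.

The next lemma is an instance of the familiar exactness of right-invariant priors.

**Lemma A.1.** *The conditional distribution of $q^\star$ given $\mathcal X$ is (2.1). In particular, the posterior is almost surely proper.*

**Proof:** Let the columns of $J$ be an orthonormal basis of $\mathcal E$. Knowing $\mathcal X$ is equivalent to knowing the column space of $J^\top Y$; let $\Gamma$ be an orthonormal basis of the latter. Given $q^\star=q$, the columns of $J^\top Y$ are independent $\mathrm N(0,\Omega)$, with $\Omega=J^\top D_q^{-1}J$. Their span has density

$$(\det\Omega)^{-d/2}\det(\Gamma^\top\Omega^{-1}\Gamma)^{-N}$$

with respect to the uniform distribution (Chikuse 1990).

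Now $\det\Omega=q_+/(n\prod q_i)$ and $J\Omega^{-1}J^\top=D_q-qq^\top/q_+$. As a function of $q$, $\det(\Gamma^\top\Omega^{-1}\Gamma)$ is therefore proportional to $\det(X^\top D_qX)/q_+$. Multiplying by the density of $q^\star$ gives (2.1). □

We also need a moment bound. If $\Pi$ is a uniformly distributed projection of rank $j$ in $p\ge2$ dimensions and $A$ is symmetric, then

$$\mathrm E\|\Pi A\Pi\|_F^2\le\frac{j(\operatorname{tr}A)^2+j(j+1)\|A\|_F^2}{p^2}. \tag{A.1}$$

Indeed, the map $A\mapsto\mathrm E(\Pi A\Pi)$ on symmetric matrices is self-adjoint, has trace $j(j+1)/2$, and multiplies $I$ by $j/p$. By rotation invariance it is scalar on the traceless matrices, whose dimension is at least $p^2/2$.

### II. PROOF OF RESULT 3

By Result 2 we may assume $k>\nu$. Then $b$ is bounded below by a positive constant depending on $\nu$. By Lemma 2(a), it suffices to show that $\kappa=O_P(k^2)$.

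We use the following theorem of Milman (2009, 2011). Suppose that, under a log-concave distribution on $R^n$, the $t$-neighborhood of every set of probability at least $1/2$ has probability at least $3/4$. Then the Poincaré constant is at most a universal multiple of $t^2$.

We first locate $B$. Write $B=s_+M^{1/2}WM^{1/2}$, where $M=(Z^\top D_w^{-1}Z)^{-1}$ and $W\sim\operatorname{Wishart}_{n-1}(I)$. The matrix $\Gamma=D_w^{-1/2}ZM^{1/2}$ is an orthonormal basis for the range of $R$, and $\Gamma^\top D_w\Gamma=M$. Thus

$$\|nM-I\|_F=\|RAR\|_F,\qquad A=nD_w-I .$$

Average over both the data and the posterior. By Lemma A.1, $(w,R)$ is then distributed as $(w^\star,R^\star)$. In particular, $w$ is Dirichlet with parameters $\nu/2$, so $\mathrm E\|A\|_F^2\le2n/\nu$. Since $\operatorname{tr}A=0$, the compression of $A$ to a hyperplane has trace at most $\|A\|_F$ in absolute value. Hence (A.1) gives

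$$\mathrm E\|nM-I\|_F^2\le Ck^2/n .$$

The same bound holds for $\mathrm E\|W/(n-1)-I\|_F^2$ and $\mathrm E\{s_+/(2c)-1\}^2$.

Fix $L\ge1$, and put $\eta=Lk/\sqrt n$ and $B_0=\{2c(n-1)/n\}I$. Note that $\eta\to0$. By Markov's inequality, for large $n$ the event

$$e^{-\eta}B_0\preceq B\preceq e^\eta B_0 \tag{A.2}$$

fails with joint probability at most $C/L^2$. Outside a set of datasets of probability $16C/L^2$, it therefore has posterior probability at least $15/16$. Fix such a dataset.

The conditional density of $y_i$ has a monotone likelihood ratio in $\beta_i=z_i^\top Bz_i$, and $y_i$ is stochastically increasing in $\beta_i$. The density of $y_i-\log\beta_i$ is proportional to $\exp\{-bt-(\beta_ie^t+e^{-t})/2\}$, so this variable is stochastically decreasing in $\beta_i$. Consequently, under the quantile coupling, $y_i$ moves by no more than $\log\beta_i$ does. For any 1-Lipschitz $f(y)$, (A.2) thus implies

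$$|\mathrm E(f\mid B)-\mathrm E(f\mid B_0)|\le\eta\sqrt n=Lk .$$

Lemma 2(b) gives $\operatorname{var}(f\mid B)\le C$. With $t=Lk+4\sqrt C$, Chebyshev's inequality now yields

$$\Pr\{|f-\mathrm E(f\mid B_0)|>t\}\le1/8 .$$

Let $f$ be the distance to a set of probability at least $1/2$. Then $\mathrm E(f\mid B_0)\le t$, and so $\Pr(f\le2t)\ge7/8$. Since $U$ is convex, Milman's theorem gives $\kappa\le CL^2k^2$. As $L$ is arbitrary, $\kappa=O_P(k^2)$. □

### III. ESTIMATES AT THE TRUE WEIGHTS

For the rest of the Appendix, assume $\min(d,k)/\log^3n\to\infty$. Note that $\min(d,k)/3\le m\le\min(d,k)$.

**Lemma A.2.** *There are constants $\epsilon_0,\epsilon_1>0$ and a sequence $\rho=\{1-o(1)\}m/2$ such that the following hold with probability tending to one.*

(a) $c\max_iw_i^\star\le C\log n$ *and* $\|\nabla V(u^\star)\|_\infty\le C\sqrt{m\log n}$.

(b) $H_{u^\star}(x)\ge\rho|x|^2$ *for all* $x\in\mathcal E$.

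(c) *At most $\epsilon_0n/2$ of the $w_i^\star$ are below $\epsilon_1/n$. If $k\le\epsilon_0n$, every principal submatrix of $R^\star$ of order at most $\epsilon_0n$ has spectral norm at most $1/2$.*

**Proof:** All bounds below hold with probability tending to one. Chi-square tail bounds give $\max w_i^\star\le C(\log n)/n$.

Let $P_0$ project onto the columns of $G$, and put $R_0=I-P_0$. Then $P^\star=P_0+ee^\top$, where $e$ is the unit vector along $R_0\sqrt{w^\star}$. By invariance under rotations that fix $\sqrt{w^\star}$, the component of $e$ orthogonal to $\sqrt{w^\star}$ has a uniform direction. Hence $\max e_i^2\le C(\log n)/n$.

Let $\Pi$ be whichever of $P_0$ and $R_0$ has the smaller rank $j$, and put $\gamma=j/n\le1/2$. For a fixed unit vector $x$ and $0<t<1$,

$$\Pr(|x^\top\Pi x-\gamma|>t\gamma)\le2e^{-jt^2/12}$$

(Dasgupta and Gupta 2003). Polarization and a union bound give

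$$\max_{i,l}|(\Pi-\gamma I)_{il}|\le C\sqrt{j\log n}/n. \tag{A.3}$$

Thus $P_{ii}^\star=d/n+O(\sqrt{m\log n}/n)$, and (a) follows from (2.2).

For (b), let $O$ have entries $\Pi_{il}^2$ off the diagonal and zeros on it. We claim that

$$x^\top Ox\le o(\gamma)\quad\text{uniformly over unit vectors }x\in\mathcal E. \tag{A.4}$$

Fix a small $\epsilon>0$ and put $t=\epsilon^2\sqrt\gamma$. Split $x=x'+x''$, where $x'$ retains the coordinates exceeding $t$ in absolute value. There are at most $t^{-2}$ of these. By (A.3), each column of $O$ has squared length at most $\Pi_{ii}\max_{l\ne i}\Pi_{il}^2\le C\gamma^2(\log n)/n$. Therefore

$$|Ox'|\le C\epsilon^{-2}\gamma\sqrt{(\log n)/j}=o(\gamma),$$

and $x^\top Ox=x''^\top Ox''+o(\gamma)$. Since $x''_+=-x'_+$, the vector $x''$ belongs to

$$\mathcal K=\{z:|z|\le1,\ \|z\|_\infty\le t,\ |z_+|\le1/t\}.$$

Consider the seminorm $S(z)=\|\Pi D_z\Pi\|_F$, which satisfies $S(z)^2=\sum_{i,l}\Pi_{il}^2z_iz_l\le\sum_i\Pi_{ii}z_i^2\le2\gamma|z|^2$. For $z\in\mathcal K$, (A.1) gives $\mathrm ES(z)\le\gamma|z|+o(\sqrt\gamma)$. Moreover, $S(z)$ is a $2t$-Lipschitz function, in the Frobenius norm, of the uniform rotation that generates $\Pi$.

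An $L$-Lipschitz function on $SO(n)$ exceeds its mean by $h$ with probability at most $\exp\{-(n-2)h^2/(24L^2)\}$ (Meckes 2019, Chapter 5). Hence $S(z)$ exceeds its mean by $\epsilon\sqrt\gamma$ with probability at most $\exp\{-(n-2)/(96\epsilon^2)\}$. The set $\mathcal K$ contains an $\epsilon$-net of at most $(3/\epsilon)^n$ points. For small $\epsilon$, a union bound therefore gives

$$S(z)\le\gamma|z|+4\epsilon\sqrt\gamma\quad\text{for all }z\in\mathcal K.$$

Squaring and subtracting $\sum\Pi_{ii}^2z_i^2=\{1+o(1)\}\gamma^2|z|^2$ yields $z^\top Oz\le25\epsilon\gamma$. This proves (A.4).

It follows that, uniformly on $\mathcal E$,

$$\sum_{i<l}(P_0)_{il}^2(x_i-x_l)^2=\sum_i\Pi_{ii}(1-\Pi_{ii})x_i^2-x^\top Ox\ge\{1-o(1)\}\gamma(1-\gamma)|x|^2 .$$

Replacing $P_0$ by $P^\star$ changes the square root of the left side by at most

$$\Big\{\sum_{i<l}e_i^2e_l^2(x_i-x_l)^2\Big\}^{1/2}\le\max_i|e_i|\,|x|=o(\sqrt\gamma)|x| .$$

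Since $N\gamma(1-\gamma)\sim m/2$, (b) follows from (2.3).

For (c), use $R^\star\preceq R_0$ and represent $R_0$ as the projection onto the columns of an $n\times(k+1)$ standard normal matrix $G'$. For a set $T$ of rows, the corresponding submatrix of $R_0$ has norm at most $\{\sigma_{\max}(G'_T)/\sigma_{\min}(G')\}^2$. Each of the singular value bounds

$$\sigma_{\max}(G_T')\le\sqrt{|T|}+\sqrt{k+1}+h,\qquad\sigma_{\min}(G')\ge\sqrt n-\sqrt{k+1}-h$$

fails with probability at most $e^{-h^2/2}$ (Davidson and Szarek 2001). Take $h=\sqrt n/10$ and sum over the at most $\exp\{\epsilon_0n(1-\log\epsilon_0)\}$ sets $T$. This proves the second assertion for small $\epsilon_0$. The first then follows from the law of large numbers for small $\epsilon_1$. □

### IV. PROOF OF RESULT 4

Fix a dataset satisfying Lemma A.2. A relaxation time depends on the tails of the posterior as well as its center, so estimates at $u^\star$ alone are not enough. We extend them to every $u$, with an error measured by

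$$\Delta(u)=(\log n)\big\{\|\nabla V(u)\|_\infty+\sqrt{m\log n}\big\},$$

and then remove this error by integration by parts. The idea that a spectral gap controls displacement in the maximum norm, up to a logarithm, comes from the scaling literature (Kwok, Lau, and Ramachandran 2021; Franks and Moitra 2020).

**Lemma A.3.** *For all $u,x\in\mathcal E$,*

$$H_u(x)\ge\{\rho-C\Delta(u)\}|x|^2,\qquad c\max_iw_i\le C\Delta(u),\qquad\max_i(H_u)_{ii}\le C\{m+\Delta(u)\}.$$

**Proof:** Let $\delta=u-u^\star$ and $\omega=\max_i\delta_i-\min_i\delta_i$. By continuity we may assume $\omega>0$. With $Q=D_{e^u}$, (2.3) can be written as

$$H_u(x)=c\min_t\sum_iw_i(x_i-t)^2+N\operatorname{tr}\big\{(Z^\top Q^{-1}Z)^{-1}Z^\top D_xX(X^\top QX)^{-1}X^\top D_xZ\big\}.$$

We have $w_i\ge e^{-\omega}w_i^\star$. The two inverse matrices are at least $e^{\min\delta_i}$ and $e^{-\max\delta_i}$ times their values at $u^\star$, respectively. Thus

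$$H_u(x)\ge e^{-\omega}H_{u^\star}(x)\ge e^{-\omega}\rho|x|^2. \tag{A.5}$$

Put $g=\nabla V(u)-\nabla V(u^\star)=\bar H\delta$, where $\bar H=\int_0^1H_{u^\star+t\delta}\,dt$. By (A.5), the eigenvalues of $\bar H$ on $\mathcal E$ are at least $\bar\rho=\rho(1-e^{-\omega})/\omega$. Since $\bar H$ is a graph Laplacian, $e^{-t\bar H}$ is a stochastic matrix. Hence

$$\|e^{-t\bar H}g\|_\infty\le\min(1,\sqrt n\,e^{-\bar\rho t})\|g\|_\infty .$$

Integrating over $t\ge0$ gives $\omega\le2\|\delta\|_\infty\le(2+\log n)\|g\|_\infty/\bar\rho$. By Lemma A.2(a),

$$\rho(1-e^{-\omega})\le(2+\log n)\|g\|_\infty\le C\Delta(u). \tag{A.6}$$

Together, (A.5) and (A.6) prove the first assertion.

For the second, suppose first that $k>\epsilon_0n$, so that $a\le Cm$. If $\omega\le1$, then $cw_i\le3cw_i^\star\le C\log n$. If $\omega>1$, then (A.6) gives $m\le C\Delta(u)$, and (2.2) gives $cw_i\le a+\partial_iV\le C\Delta(u)$.

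Now suppose $k\le\epsilon_0n$. Let $L=2/(\epsilon_0\epsilon_1)$ and $T=\{l:w_l>Lw_l^\star\}$. Since $w_+=1$, at most $\epsilon_0n/2$ members of $T$ have $w_l^\star\ge\epsilon_1/n$. So $|T|\le\epsilon_0n$, and Lemma A.2(c) implies

$$Z^\top D_w^{-1}Z\succeq\frac1L\sum_{l\notin T}\frac{z_lz_l^\top}{w_l^\star}\succeq\frac1{2L}Z^\top D_{w^\star}^{-1}Z .$$

Because $w_iR_{ii}=z_i^\top(Z^\top D_w^{-1}Z)^{-1}z_i$, we obtain $w_iR_{ii}\le2Lw_i^\star R_{ii}^\star$. Also $NR_{ii}^\star\le2b$ for large $n$, by (2.2) and Lemma A.2(a). If $w_i\ge4Lw_i^\star$, it follows that $NR_{ii}\le b$, and (2.2) gives $cw_i\le\partial_iV$. Otherwise $cw_i\le C\log n$. This proves the second assertion.

The third follows from the second and

$$(H_u)_{ii}\le cw_i+N\min(P_{ii},R_{ii})\le\min(a,b)+\|\nabla V\|_\infty+2cw_i .\qquad\square$$

**Lemma A.4.** *Let $\epsilon_n=(\log^3n/m)^{1/2}$. For large $n$, every test field $v$ on $\mathcal E$ satisfies*

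$$\mathrm E(\Delta|v|^2)\le C\epsilon_n\big(m\|v\|^2+\|\nabla v\|^2\big).$$

**Proof:** Put $t=\sqrt{(\log n)/m}$ and $\Phi(g)=t^{-1}\log\sum_i(e^{tg_i}+e^{-tg_i})$. This function is convex, $|\nabla\Phi|\le1$, and $\nabla^2\Phi\preceq tD_p$ for a probability vector $p=p(g)$. By convexity,

$$g^\top\nabla\Phi(g)\ge\Phi(g)-\Phi(0)\ge\|g\|_\infty-t^{-1}\log(2n).$$

Let $\xi(u)$ be the projection of $\nabla\Phi(\nabla V(u))$ onto $\mathcal E$. Both $\nabla V$ and the range of $H_u$ lie in $\mathcal E$. Hence

$$\xi^\top\nabla V\ge\|\nabla V\|_\infty-t^{-1}\log(2n),\qquad\operatorname{div}\xi=\operatorname{tr}(\nabla^2\Phi\,H_u)\le Ct(m+\Delta),$$

the last step by Lemma A.3. Integration by parts gives

$$\mathrm E(|v|^2\xi^\top\nabla V)=\mathrm E(|v|^2\operatorname{div}\xi)+\mathrm E(\xi^\top\nabla|v|^2)\le Ct\,\mathrm E\{(m+\Delta)|v|^2\}+2\|v\|\,\|\nabla v\| .$$

Multiply by $\log n$, and use $t\log n=\epsilon_n$ and $(\log n)\sqrt{m\log n}=\epsilon_nm$. We obtain

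$$\mathrm E(\Delta|v|^2)\le C\epsilon_nm\|v\|^2+C\epsilon_n\mathrm E(\Delta|v|^2)+2(\log n)\|v\|\,\|\nabla v\| .$$

The last term is at most $\epsilon_n(m\|v\|^2+\|\nabla v\|^2)$. The middle term can be absorbed on the left because $\epsilon_n\to0$. □

**Proof of Result 4:** Lemmas A.3 and A.4 give, uniformly over test fields,

$$\mathcal A(v)\ge\{1-o(1)\}\Big(\|\nabla v\|^2+\frac m2\|v\|^2\Big). \tag{A.7}$$

Given $u$, we can generate $B$ as the product of the independent variables

$$\zeta_1\sim\chi^2_{2c}\Big/\sum_ie^{u_i},\qquad\zeta_2\sim\operatorname{Wishart}_{n-1}\big[(Z^\top D_{e^{-u}}Z)^{-1}\big].$$

Hence $\tau_{\rm dual}\le\tau(\zeta,u)$ for $\zeta=(\zeta_1,\zeta_2)$. The Fisher information of $\zeta$ is $F_u(x)=c(w^\top x)^2+N\sum_{i,j}R_{ij}^2x_ix_j$. By (2.2), (2.3), and Lemma A.3,

$$F_u(x)+H_u(x)=\sum_i(b-\partial_iV+2cw_i)x_i^2\le\{k/2+C\Delta(u)\}|x|^2 .$$

Since $m\le k$, Lemma A.4 and (A.7) yield

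$$\mathrm EF_u(v)+\mathcal A(v)\le\{1+o(1)\}\Big(\|\nabla v\|^2+\frac k2\|v\|^2\Big)\le\{1+o(1)\}\frac km\mathcal A(v).$$

Lemma 1(b) now gives $\tau_{\rm dual}\le\{1+o(1)\}n/d$. Lemma 2(c) is the matching lower bound.

The remaining assertions require the same calculation for the optimal algorithm. Take $\zeta=(\theta,\alpha)$, where $\alpha$ is the working parameter with its Haar prior, and condition on rescaled weights $q=e^u$. The density of $\zeta$ is an exponential family with natural parameter $q$; see (6.2) of van Dyk and Meng (2001). Its normalizing constant is proportional to $q_+^{-c}\det(X^\top D_qX)^{-N}$. Its Fisher information for $u$ is therefore $c(w^\top x)^2+N\sum_{i,j}P_{ij}^2x_ix_j$, and adding $H_u(x)$ gives $\sum_i(a+\partial_iV)x_i^2$. The preceding argument, with $d$ in place of $k$, shows that $\tau_{\rm opt}\le\{1+o(1)\}n/k$. Result 1 matches this bound. The ratio of relaxation times follows, as do

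$$\lambda_{\rm opt}=d/n+o(1),\qquad\lambda_{\rm dual}=k/n+o(1).$$

By (3.4), it remains to bound $\lambda_{\rm comb}$ from below. On mean-zero functions of $w$, let $T_1=\mathrm E(\cdot\mid\theta)$, $T_2=\mathrm E(\cdot\mid B)$, and $K=T_1^*T_1$. Then $\|K\|=\lambda_{\rm opt}$ and

$$\lambda_{\rm comb}=\|T_2T_1^*\|^2=\|T_2K^{1/2}\|^2 .$$

Let $f$ be the standardized version of $x^\top u$, with $x$ as in (2.4) for $r=1$. This one function gave both lower bounds above, so $\|T_1f\|^2=\lambda_{\rm opt}-o(1)$ and $\|T_2f\|^2=\lambda_{\rm dual}-o(1)$. By the spectral theorem,

$$\|K^{1/2}f-\lambda_{\rm opt}^{1/2}f\|^2\le\lambda_{\rm opt}-\|T_1f\|^2=o(1).$$

Hence $\lambda_{\rm comb}\ge\lambda_{\rm opt}\lambda_{\rm dual}-o(1)=dk/n^2-o(1)$. All error terms are uniform over the datasets satisfying Lemma A.2, which completes the proof. □
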